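\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\tU}{\widetilde{\mathbf{U}}}
\newcommand{\tV}{\widetilde{\mathbf{V}}}
\newcommand{\tW}{\widetilde{\mathbf{W}}}
\newcommand{\tSigma}{\widetilde{\bm{\Sigma}}}

\begin{document}
\title{An elementary consistency proof for the adjacency spectral embedding of stochastic blockmodel graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
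\maketitle

\begin{abstract}
We give a short proof of the theorem of Sussman, Tang, Fishkind and Priebe that clustering the adjacency spectral embedding of a stochastic blockmodel graph on $n$ nodes mis-assigns $O(\log n)$ of them. We read the eigenvalue equation of $\bA\bA^T$ one row at a time. This places every node near a point determined by its block, and orthonormality of the singular vectors forces these points apart. The tools are Hoeffding's inequality and the min-max principle. No eigenvector perturbation theorem and no spectral norm estimate from random matrix theory is needed. Under the original hypotheses, which allow directed graphs, rank deficiency and repeated singular values, the argument shows that eventually no node is mis-assigned. It also covers the scaled embedding, growing numbers of blocks and undirected graphs.
\end{abstract}

\section{Background and Overview}

Many networks consist of groups of nodes that connect to the rest of the network in similar ways, and a basic task is to find these groups from the edges alone. The stochastic blockmodel \citep{HLL} is the standard setting for this task. Each node carries a hidden label, its block, and the labels of two nodes determine the chance that they are joined. A popular way to estimate the labels is to represent each node by its coordinates in the leading singular vectors of the adjacency matrix, and then to cluster these points by least squares.

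\citet[Theorem~1]{STFP} proved that this procedure mis-assigns $O(\log n)$ of the $n$ nodes of a directed blockmodel graph. Their proof builds on that of \citet{RCY} for the Laplacian. It bounds the fluctuation of the squared adjacency matrix, locates a gap in the spectrum, and applies the theorem of \citet{DK} to align the singular vectors with those of the edge probability matrix. It then shows that the latter vectors separate the blocks, and counts the nodes that may have strayed.

Later work has strengthened the result in several directions. \citet{FSTVP} used the same approach when only an upper bound on the rank is known. \citet{LR} combined subspace perturbation with a sharp spectral norm bound to treat sparse undirected models of full rank. For dense graphs a net argument supplies such a bound, as in the two-block treatment of \citet[\S4.5]{Ver}. \citet{LSTAP} showed that the clustering is eventually free of errors for undirected positive semidefinite models with distinct nonzero eigenvalues, by refining global perturbation bounds into a bound for each row. General row-wise bounds were developed by \citet{CTP} and \citet{AFWZ}. For the symmetric two-parameter model, \citet{MukZ} and \citet{MaoZ} avoided the Davis--Kahan theorem by analyzing matrix polynomials of degree of order $\log n$.

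Our aim is a simpler proof of the theorem of \citet{STFP} in its full generality. We never introduce the singular vectors of the edge probability matrix. Instead, one identity (Eqn.~\ref{eq:identity}) writes the embedding as a linear image of the latent vectors plus a remainder. Every row of the remainder is small, and the linear map cannot collapse any direction because the embedding has orthonormal columns. Since no node strays, there is nothing to count.

The ingredients have precedents. The identity is standard in the theory of approximate factor models \citep{BN02,Bai03}; see \citet[Eqns.~6--7]{BN20}, who trace its linear map to Stock and Watson. Orthonormality is used to control that map in, for example, \citet{FLM}, and \citet{FLL} discuss blockmodels as factor models. The concentration step is the squaring device of \citet{RCY}, in the form used by \citet{STFP}. The clustering step is essentially that of \citet{LSTAP}. Our contribution is to show that these pieces suffice on their own, with no perturbation theory between them. We prove each of them in full.

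Section~\ref{sec:model} describes the model and the procedure, and Section~\ref{sec:main} gives the theorem and its proof. Sections~\ref{sec:ext} and~\ref{sec:undirected} treat extensions and undirected graphs. Section~\ref{sec:disc} compares the argument with earlier ones. Two short lemmas are proved in the appendix.

\section{Model and Embedding}\label{sec:model}

We write $M_u$ for row $u$ of a matrix $\bM$, viewed as a column vector, and $\sigma_1(\bM)\geq\sigma_2(\bM)\geq\dotsb$ for its singular values. The Euclidean and operator norms are both $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We put $[n]=\{1,\dotsc,n\}$.

\subsection{Stochastic Blockmodel}

Fix $K\geq2$, a matrix $\bP\in[0,1]^{K\times K}$ and a probability vector $\rho\in(0,1)^K$. We assume that for $i\neq j$, rows $i$ and $j$ of $\bP$ differ or columns $i$ and $j$ differ. The labels $\tau(1),\dotsc,\tau(n)\in[K]$ are drawn independently from $\rho$, and $n_i$ is the number of nodes with label $i$. Put $\bQ_{uv}=\bP_{\tau(u),\tau(v)}$ for all $u,v\in[n]$. The adjacency matrix $\bA$ has zero diagonal and, given $\tau$, its other entries are independent with $\bA_{uv}\sim\mathrm{Bernoulli}(\bQ_{uv})$.

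Let $d=\mathrm{rank}(\bP)$ and fix a factorization $\bP=\bm{\nu}\bm{\mu}^T$ with $\bm{\nu},\bm{\mu}\in\R^{K\times d}$. Then $\bQ=\bX\bY^T$, where the rows of $\bX,\bY\in\R^{n\times d}$ are the latent vectors $X_u=\nu_{\tau(u)}$ and $Y_u=\mu_{\tau(u)}$.

\subsection{Embedding}

Take any singular value decomposition of $\bA$. Let $\tSigma$ be the diagonal matrix of the $d$ largest singular values, and let $\tU,\tV\in\R^{n\times d}$ hold the corresponding left and right singular vectors. In particular,
\begin{equation}\label{eq:eigen}
\bA\bA^T\tU=\tU\tSigma^2\quad\text{and}\quad\tU^T\tU=\mathbf{I}.
\end{equation}
The unscaled embedding is $\tW=[\tU|\tV]\in\R^{n\times 2d}$, and the scaled embedding is $[\tU\tSigma^{1/2}|\tV\tSigma^{1/2}]$.

\subsection{Clustering Criterion}

A \emph{clustering} of $\bZ\in\R^{n\times m}$ is a choice of centroids $\hat\psi_1,\dotsc,\hat\psi_K\in\R^m$ and of an assignment $\hat\tau:[n]\to[K]$ that together minimize
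\begin{equation}\label{eq:cost}
\sum_{u=1}^n\|Z_u-\hat\psi_{\hat\tau(u)}\|^2 .
\end{equation}
It is \emph{perfect} if $\hat\tau=\pi\circ\tau$ for some $\pi$ in the group $\mathcal{S}_K$ of permutations of $[K]$.

\section{Main Results}\label{sec:main}

\subsection{Notation}\label{sec:notation}

As in \citet{STFP}, fix positive constants $\alpha,\beta,\gamma$ with these properties:
\begin{itemize}
\item the least eigenvalues of $\bm{\nu}^T\bm{\nu}$ and $\bm{\mu}^T\bm{\mu}$ exceed $\alpha$;
\item $\max\{\|\nu_i-\nu_j\|,\|\mu_i-\mu_j\|\}>\beta$ whenever $i\neq j$;
\item $\min_i\rho_i>\gamma$.
\end{itemize}
We have one graph for each $n$, with any dependence between different values of $n$, and we omit $n$ from the notation. A statement holds \emph{almost always} if, with probability one, it fails for only finitely many $n$. Define
\[
\bDelta=\bA\bA^T-\bQ\bQ^T,\qquad
\eta=\frac{1}{\alpha^2\gamma^2}\sqrt{\frac{3\log n}{n}},\qquad
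\varepsilon=\frac{\eta}{1-\eta}.
\]
Both $\eta$ and $\varepsilon$ tend to zero. We consider only $n\geq30$ with $\eta<1/2$, so that $0<\varepsilon<1$.

Besides the Borel--Cantelli lemma, we use two textbook facts.
\begin{itemize}
\item \emph{Hoeffding's inequality} \citep{Hoe}. If $N$ is a sum of $m$ independent variables with values in $[0,1]$, then $\mathbb{P}[|N-\mathbb{E}N|\geq t]\leq2e^{-2t^2/m}$ for $t>0$.
\item \emph{The min-max principle} \citep{HJ}. If $\|\bM^Tx\|\geq s$ for every unit vector $x$ in some $d$-dimensional subspace, then $\sigma_d(\bM)\geq s$.
\end{itemize}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
In the setting above, with $K$ and $d$ known, almost always every clustering of $\tW$ is perfect. In particular, almost always
\begin{equation}\label{eq:stfp}
\min_{\pi\in\mathcal{S}_K}|\{u\in[n]:\tau(u)\neq\pi(\hat\tau(u))\}|
\leq\frac{2^3\,3^2\,6}{\alpha^5\beta^2\gamma^5}\log n .
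\end{equation}
\end{theorem}

Eqn.~\ref{eq:stfp} is Theorem~1 of \citet{STFP}, and the first assertion says that its left side is zero. The proof has three steps. The rows of $\bDelta$ are short; short rows force the embedded nodes into $K$ tight and separated groups; and least squares recovers such groups. Only the first step involves probability. The second is the heart of the matter and is proved here. The other two take a paragraph each in the appendix.

\begin{lemma}\label{lem:rows}
Given $\tau$, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:rows}
\max_u\|\Delta_u\|\leq n\sqrt{3\log n}=\frac{\eta\,(\alpha\gamma n)^2}{\sqrt n}.
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:key}
Suppose that Eqn.~\ref{eq:rows} holds and that $n_i\geq\gamma n$ for all $i$. Then there is a matrix $\bS\in\R^{d\times d}$ with
\[
\max_u\|\widetilde U_u-\bS^T\nu_{\tau(u)}\|\leq\frac{\varepsilon}{\sqrt n}
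\qquad\text{and}\qquad
\sigma_d(\bS)\geq(1-\varepsilon)\sqrt{\frac{\alpha\gamma}{n}} .
\]
\end{proposition}

\begin{proof}
For a unit vector $z\in\R^d$ we have $\|\bX z\|^2=\sum_in_i\langle\nu_i,z\rangle^2\geq\alpha\gamma n$, and likewise for $\bY$. So $\sigma_d(\bX)$ and $\sigma_d(\bY)$ are at least $\sqrt{\alpha\gamma n}$. Since $\bQ^T=\bY\bX^T$, every unit vector $x\in\R^n$ satisfies
\begin{equation}\label{eq:Q}
\sqrt{\alpha\gamma n}\,\|\bX^Tx\|\leq\|\bQ^Tx\|\leq\|\bQ\|_F\leq n .
\end{equation}
If $x$ lies in the $d$-dimensional column space of $\bX$, then $\|\bX^Tx\|\geq\sigma_d(\bX)$, and hence $\|\bA^Tx\|^2=\|\bQ^Tx\|^2+x^T\bDelta x\geq(\alpha\gamma n)^2-\|\bDelta\|_F$. Eqn.~\ref{eq:rows} and the min-max principle give
\begin{equation}\label{eq:sigma}
\sigma_d(\bA)^2\geq(1-\eta)(\alpha\gamma n)^2 .
\end{equation}

Now substitute $\bA\bA^T=\bX\bY^T\bQ^T+\bDelta$ into Eqn.~\ref{eq:eigen} to get
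\begin{equation}\label{eq:identity}
\tU=\bX\bS+\bF,\qquad\text{where }\bS=\bY^T\bQ^T\tU\tSigma^{-2}\text{ and }\bF=\bDelta\tU\tSigma^{-2}.
\end{equation}
By Eqns.~\ref{eq:rows} and~\ref{eq:sigma},
\[
\|F_u\|=\|\tSigma^{-2}\tU^T\Delta_u\|\leq\frac{\|\Delta_u\|}{\sigma_d(\bA)^2}\leq\frac{\varepsilon}{\sqrt n},
\]
which is the first claim. It follows that $\|\bF\|_F\leq\varepsilon$. Also $\|\bX\|\leq\sqrt{n/(\alpha\gamma)}$ by Eqn.~\ref{eq:Q}. So for every unit vector $z\in\R^d$,
\[
1=\|\tU z\|\leq\|\bX\bS z\|+\|\bF z\|\leq\sqrt{\frac{n}{\alpha\gamma}}\,\|\bS z\|+\varepsilon,
\]
which is the second claim.
\end{proof}

\begin{lemma}\label{lem:cluster}
Let $\bZ\in\R^{n\times m}$ and suppose that $n_i\geq\gamma n$ for all $i$. If $\xi_1,\dotsc,\xi_K\in\R^m$ satisfy $\|Z_u-\xi_{\tau(u)}\|\leq r$ for all $u$ and $\|\xi_i-\xi_j\|>6r/\sqrt\gamma$ for all $i\neq j$, then every clustering of $\bZ$ is perfect.
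\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrix $\bA^T$ follows the blockmodel $\bP^T=\bm{\mu}\bm{\nu}^T$ with the same labels, and $\tV$ holds its leading left singular vectors. So Lemma~\ref{lem:rows} and Proposition~\ref{prop:key} apply to it as well. Hoeffding's inequality gives $\mathbb{P}[n_i<\gamma n]\leq2e^{-2(\rho_i-\gamma)^2n}$. By Lemma~\ref{lem:rows} and the Borel--Cantelli lemma, the hypotheses of Proposition~\ref{prop:key} therefore hold almost always for both $\bA$ and $\bA^T$.

Let $\bS_1$ and $\bS_2$ be the two resulting matrices, and put $\xi_i=(\bS_1^T\nu_i,\bS_2^T\mu_i)\in\R^{2d}$. These matrices are square, so $\|\bS_k^Ty\|\geq\sigma_d(\bS_k)\|y\|$ for all $y\in\R^d$. Hence, for all $u$ and all $i\neq j$,
\[
\|\widetilde W_u-\xi_{\tau(u)}\|\leq\varepsilon\sqrt{\frac2n}
\qquad\text{and}\qquad
\|\xi_i-\xi_j\|>(1-\varepsilon)\beta\sqrt{\frac{\alpha\gamma}{n}} .
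\]
By Lemma~\ref{lem:cluster}, every clustering of $\tW$ is perfect once
\begin{equation}\label{eq:cond}
\frac{6\sqrt2\,\varepsilon}{1-\varepsilon}\leq\beta\gamma\sqrt\alpha .
\end{equation}
This holds for all large $n$, because $\varepsilon\to0$.
\end{proof}

\section{Extensions}\label{sec:ext}

\begin{corollary}\label{cor:scaled}
Theorem~\ref{thm:main} also holds for the scaled embedding.
\end{corollary}

\begin{proof}
The scaled embedding is $\tW\mathbf{D}$ with $\mathbf{D}=\mathrm{diag}(\tSigma^{1/2},\tSigma^{1/2})$. By Eqn.~\ref{eq:sigma} and $\sigma_1(\bA)\leq\|\bA\|_F\leq n$, the largest diagonal entry of $\mathbf{D}$ is at most $\sqrt{2/(\alpha\gamma)}$ times the smallest. Apply Lemma~\ref{lem:cluster} with the points $\mathbf{D}\xi_i$. The only change is that the left side of Eqn.~\ref{eq:cond} is multiplied by this constant.
\end{proof}

The shorter proof loses nothing in its dependence on the parameters. The original proof needs $n$ so large that the right side of Eqn.~\ref{eq:stfp} is below $\gamma n$. That same condition already gives perfect clustering.

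\begin{corollary}\label{cor:finite}
Let $n\geq30$, and condition on labels $\tau$ such that
\begin{equation}\label{eq:finite}
\min_in_i\geq\gamma n\geq\frac{2^3\,3^2\,6}{\alpha^5\beta^2\gamma^5}\log n .
\end{equation}
Then with probability at least $1-2n^{-2}$ every clustering of $\tW$ is perfect.
\end{corollary}

\begin{proof}
Put $b=\beta\gamma\sqrt\alpha$. The second inequality in Eqn.~\ref{eq:finite} says exactly that $\eta\leq b/12$. By symmetry we may assume $\|\nu_1-\nu_2\|>\beta$. Then
\[
\alpha\beta^2\leq\|\bm{\mu}(\nu_1-\nu_2)\|^2=\|P_1-P_2\|^2\leq K\leq1/\gamma,
\]
so $b\leq1$ and $\eta\leq1/12$. Thus $\varepsilon/(1-\varepsilon)=\eta/(1-2\eta)\leq b/10$, which implies Eqn.~\ref{eq:cond}. The proof of Theorem~\ref{thm:main} now applies whenever Eqn.~\ref{eq:rows} holds for both $\bA$ and $\bA^T$, and this has probability at least $1-2n^{-2}$.
\end{proof}

Since $2n^{-2}$ is summable, all the parameters, including $K$ and $d$, may vary with $n$. If Eqn.~\ref{eq:finite} holds almost always, then the clustering is almost always perfect.

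\section{Undirected Version}\label{sec:undirected}

In the undirected model $\bP$ and $\bA$ are symmetric, and the entries of $\bA$ above the diagonal are independent given $\tau$. The next result implies Theorem~12 of \citet{STFP}.

\begin{theorem}
In the undirected model, with $K$ and $d$ known, almost always every clustering of $\tU$ is perfect. The same holds for $\tU\tSigma^{1/2}$.
\end{theorem}

\begin{proof}
For fixed $u\neq v$, the products $\bA_{uw}\bA_{vw}$ with $w\notin\{u,v\}$ involve disjoint pairs of edges, so they are still independent given $\tau$. This is the only independence used in Lemma~\ref{lem:rows}, and Proposition~\ref{prop:key} and Lemma~\ref{lem:cluster} are deterministic. Since $\bP$ is symmetric, its rows are distinct, and so the $\nu_i$ are distinct. Almost always, then, the points $\xi_i=\bS^T\nu_i$ are at least $c/\sqrt n$ apart for a constant $c>0$, while $\|\widetilde U_u-\xi_{\tau(u)}\|\leq\varepsilon/\sqrt n$. Lemma~\ref{lem:cluster} applies for large $n$. Scaling is handled as in Corollary~\ref{cor:scaled}.
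\end{proof}

\section{Discussion}\label{sec:disc}

The proofs of \citet{STFP}, \citet{LR} and \citet{LSTAP} all show that the embedding is close, up to an orthogonal transformation, to the embedding of $\bQ$. Clustering requires less. Any $K$ separated points can serve as centers, even points that depend on the graph. Allowing a general matrix $\bS$ in place of an orthogonal one lets us read the centers off the eigenvalue equation. This removes the Davis--Kahan theorem, the upper bound on $\sigma_{d+1}(\bA)$ and the analysis of the singular vectors of $\bQ$. It is also why repeated singular values, indefiniteness and the case $d<K$ need no separate attention.

Working with $\bA\bA^T$ gives the other saving. A row of $\bA-\bQ$ typically has norm of order $\sqrt n$, as large as a row of $\bQ$. A row of $\bDelta$ has norm $O(n\sqrt{\log n})$, far below the scale $n^{3/2}$ of the rows of $\bQ\bQ^T$. The crude bound $\|\tU^T\Delta_u\|\leq\|\Delta_u\|$ is therefore enough, and it holds whatever the dependence between $\tU$ and $\bDelta$. That dependence is the main obstacle in sharper row-wise analyses.

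Those analyses remain necessary for sparse graphs. If $\bP$ is a fixed matrix multiplied by $p=p_n$, then Corollary~\ref{cor:finite} requires $p$ to be at least of order $(\log n/n)^{1/6}$, as does the argument of \citet{STFP}. By contrast, \citet{LR} and \citet{AFWZ} reach expected degrees of order $\log n$.

\appendix
\section{Proofs of Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
Condition on $\tau$ and let $u\neq v$. The entry $(\bA\bA^T)_{uv}=\sum_{w\notin\{u,v\}}\bA_{uw}\bA_{vw}$ is a sum of $n-2$ independent Bernoulli variables. Its mean is within $2$ of $(\bQ\bQ^T)_{uv}$, since only the terms $w=u$ and $w=v$ are missing. By Hoeffding's inequality, $|\bDelta_{uv}|\leq\sqrt{2n\log n}+2$ except with probability $2n^{-4}$. As $\bDelta$ is symmetric, this bound holds for all $u\neq v$ except with probability $\binom n2\cdot2n^{-4}\leq n^{-2}$. We always have $|\bDelta_{uu}|\leq n$. So on this event, for every $u$,
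\[
\frac{\|\Delta_u\|^2}{n^2}\leq1+\frac{(\sqrt{2n\log n}+2)^2}{n}
=2\log n+\Bigl(1+4\sqrt{\tfrac{2\log n}{n}}+\tfrac4n\Bigr).
\]
For $n\geq30$ the last bracket is less than $3.1$, and so less than $\log n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Put $s=r/\sqrt\gamma\geq r$. The centroids $\xi_i$ with the assignment $\tau$ have cost at most $nr^2=\gamma ns^2$ in Eqn.~\ref{eq:cost}, so the same is true of any clustering $(\hat\psi,\hat\tau)$. Block $i$ has at least $\gamma n$ nodes, so one of them, say $u_i$, satisfies $\|Z_{u_i}-\hat\psi_{\hat\tau(u_i)}\|\leq s$. Set $\pi(i)=\hat\tau(u_i)$. Then $\|\xi_i-\hat\psi_{\pi(i)}\|\leq2s$ for each $i$. For every node $v$ in block $i$ and every $j\neq i$, the triangle inequality gives
\[
\|Z_v-\hat\psi_{\pi(i)}\|\leq3s<\|\xi_i-\xi_j\|-3s\leq\|Z_v-\hat\psi_{\pi(j)}\| .
\]
So $\pi$ is injective, hence a permutation of $[K]$, and $\hat\psi_{\pi(i)}$ is the unique centroid nearest to $Z_v$. A minimizer of Eqn.~\ref{eq:cost} assigns each node to a nearest centroid, so $\hat\tau(v)=\pi(\tau(v))$.
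\end{proof}

\end{document}
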